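# Superadditivity of the Lifting Gain in Networked Linear Dynamical Systems with Cyclostationary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network driven by cyclostationary inputs is usually analyzed after lifting its time-series to the least common multiple of the input periods. In this article, we ask what this long lift achieves that shorter lifts do not. We show that the reductions in log prediction error obtained from coprime periods are superadditive, for every graph, every choice of complex-valued links and every set of latent nodes. When each observed input has its own period, they are additive if and only if the data can be explained without latent nodes. For two periods we also obtain a stability bound of optimal order and a formula for the least number of latent nodes needed to couple them. As applications, directed graphs and latent nodes are reconstructed from prediction errors alone, and trees are reconstructed without recording any two nodes together. None of the results excludes exceptional parameter values.

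## 1 INTRODUCTION

Many networks are driven by several rhythms at once. Coastal waters respond to the sun and the tide, and a gearbox to each of its shafts. Such systems are seldom measured at every node, so a passive learning method has to decide whether the measured nodes form a complete system. For stationary inputs, second-order statistics cannot decide this, since every positive definite spectrum belongs to some fully observed network. Existing methods therefore restrict the graph, to trees with well separated latent nodes [3] or to sparse graphs with incoherent latent effects [4].

Doddi, Deka and Salapaka [1], extending [2], let the input at node $k$ have its own period $T_k$. They lift the data to blocks of length $T=\mathrm{LCM}\{T_k\}$ and study the inverse spectrum of the lifted process. The length $T$ can be exponential in the number of nodes. *What does the lift to $T$ gain over the lifts to the individual periods?*

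The prediction gain from one period is studied in [5], and related determinant ratios are used to detect cyclostationarity [6]. We know of no earlier result that connects gains at different periods to network structure. Distinct cycle frequencies are known to permit source separation [7, 8]. Changing noise variances identify links under hidden confounding [9, 10, 11], and non-Gaussian noise identifies latent cyclic models up to equivalence [12]. These methods estimate a mixing or a graph. The criterion below needs neither, and applies as soon as two inputs, at unknown locations, have coprime periods.

**Contribution:** Let $\gamma(d)$ be the reduction in the log-determinant of the prediction error, per sample, obtained by lifting to length $d$. If $p,q$ are coprime and every input period divides one of them, we prove that
$$\gamma(pq)\ \ge\ \gamma(p)+\gamma(q).$$

- Theorem 4 extends this to the divisor lattice and bounds the excess from both sides, with asymptotically sharp constants. A violation rules out every time-invariant network with these input periods, however many latent nodes it has.
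- Theorem 5 characterizes equality. A strict inequality certifies latent nodes, and the certificate is complete when each observed input has its own period.
- Theorems 6 and 7 count the latent nodes needed to couple two periods, and show that a small excess means weak coupling.
- Theorems 2, 3 and 8 recover topology from gains. They ask more of the inputs than [1] does. In return, they need no phase condition and have no pathological cases.

The inequality resembles the subadditivity of matrix $\varphi$-entropies [13]. However, $\varphi=-\log$ lies outside that theory, and the inequality fails for general cyclostationary processes (Appendix B). Its sign can also be obtained from Lieb's convexity theorem [14]. We give a direct argument, which yields the two-sided bound and hence the equality case.

Section 2 defines the gain. Sections 3 and 4 treat full and partial observation. Section 5 contains examples, and Section 6 concludes.

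**Notation:**
$a\wedge b,\ a\vee b$: greatest common divisor and least common multiple.
$X^*$: adjoint.
$X\succ0$: $X\succeq\epsilon I$ for some $\epsilon>0$.
$P^\perp=I-P$ for an orthogonal projection $P$.

## 2 Lifting gain of a Linear Dynamical System

An operator $X$ on square-summable vector sequences is *$d$-periodic* if its kernel satisfies $X(s+d,t+d)=X(s,t)$. Lifting to length $d$ turns it into multiplication by a matrix function of $\omega$. We call $X$ *regular* if this function is real-analytic on the circle. This includes rational spectra and transfer functions without poles on the circle. Regularity is preserved by products, adjoints, bounded inverses, and square roots of operators $X\succ0$.

A *filter* is a regular 1-periodic operator, identified with its frequency response. A nonzero scalar filter has finitely many zeros, so it is injective and has dense range.

Let $\tau(X)$ be the average of $\operatorname{tr}X(t,t)$ over a period. It is a faithful trace. Put $\|X\|_2^2=\tau(X^*X)$, and $\operatorname{ld}X=\tau(\log X)$ for $X\succ0$. Thus $\operatorname{ld}X$ is the frequency average of the log-determinant of the lifted matrix function, divided by the lifting length. For invertible periodic $Y$,
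$$\operatorname{ld}(YXY^*)=\operatorname{ld}X+\operatorname{ld}(YY^*).\tag{1}$$

Let $(\mathsf E_dX)(s,t)$ be the average of $X(s+jd,t+jd)$ over $j\in\mathbb Z$. The map $\mathsf E_d$ preserves positivity, the identity and $\tau$. Moreover,
$$\mathsf E_a\mathsf E_b=\mathsf E_{a\wedge b},\qquad \mathsf E_d(YXZ)=Y(\mathsf E_dX)Z\quad\text{for $d$-periodic }Y,Z.\tag{2}$$
If $X$ and $Y$ have coprime periods $p$ and $q$, applying $\mathsf E_q$ and then $\mathsf E_1$ gives
$$\mathsf E_1(XY)=(\mathsf E_1X)(\mathsf E_1Y).\tag{3}$$

A *network* on $\mathcal V=\{1,\dots,n\}$ is a system
$$x=Hx+e,\tag{4}$$
where $H=(h_{ij})$ is a complex-valued filter and $I-H$ is invertible. The inputs $e_k$ have zero mean and are mutually uncorrelated. The covariance operator $\Phi^k\succ0$ of $e_k$ is regular and $T_k$-periodic. We write $\bar\Phi^k=\mathsf E_1\Phi^k$ and $\Phi=\operatorname{diag}(\Phi^k)$. For $i\ne j$, there is an edge $j\to i$ when $h_{ij}\not\equiv0$. Self-loops are allowed but are not counted as edges.

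The observed nodes are $\mathcal V_o=\{1,\dots,m\}$, and the others are latent. The observed process is $y=Ge$, where $G$ consists of the first $m$ rows of $(I-H)^{-1}$. Denote the columns of $G$ by $g_k$. The covariance of $y$ is $R=G\Phi G^*\succ0$.

If $y$ is lifted to length $d$ and treated as stationary, its time-averaged covariance is
$$R_d:=\mathsf E_dR=G(\mathsf E_d\Phi)G^*.$$
By the Wiener–Masani formula [15], $d\operatorname{ld}R_d$ is the log-determinant of the corresponding one-step prediction error covariance. We define the *gain* and the *synergy* by
$$\gamma(d)=\operatorname{ld}R_1-\operatorname{ld}R_d,\qquad \sigma(a,b)=\gamma(a\vee b)+\gamma(a\wedge b)-\gamma(a)-\gamma(b).$$
The gain computed from a subset $U$ of the records is $\gamma_U(d)$.

By (1), applying an invertible filter to $y$ does not change $\gamma$. With $A=R_1^{-1/2}(R_d-R_1)R_1^{-1/2}$ we have $\mathsf E_1A=0$. Hence
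$$\gamma(d)=\tau\big(A-\log(I+A)\big)\ge0,\tag{5}$$
with equality only if $R_d=R_1$.

## 3 Gains of a fully observed network

*Given the gains of (4) with $\mathcal V_o=\mathcal V$, determine its graph.*

Here $G$ is invertible, so $\gamma(d)$ is the sum of the gains of the individual inputs. In particular, $\gamma(T)=\sum_k\gamma(T_k)$ for pairwise coprime periods. The graph appears when records are withheld.

**Assumption 1.** For each $i\in\mathcal V_o$, the operator $\alpha_i=\Phi^i-\bar\Phi^i$ is nonzero. The period $T_i$ is known and is coprime to the period of every other input.

Under this assumption, $R_{T_i}-R_1=g_i\alpha_ig_i^*$.

### 3.1 Identifying the parents of a node

For distinct observed nodes $i,j$, define $\delta_{ij}=\gamma(T_i)-\gamma_{\mathcal V_o\setminus j}(T_i)$. The next lemma also holds with latent nodes.

**Lemma 1.** Under Assumption 1, $\delta_{ij}\ge0$, with equality if and only if $(g_i^*R_1^{-1})_j\equiv0$.

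**PROOF.** Define a filter $L$ as follows. Its first $m-1$ rows whiten the records other than $j$ with respect to $R_1$. Its last row is row $j$ of $R_1^{-1}$, divided by $(R_1^{-1})_{jj}^{1/2}$. Then $LR_1L^*=I$.

Split $w=Lg_i$ into its first $m-1$ entries $w_1$ and its last entry $w_2$. Fischer's determinant inequality, applied at each frequency, gives
$$\delta_{ij}=\operatorname{ld}(I+w_1\alpha_iw_1^*)-\operatorname{ld}(I+w\alpha_iw^*)\ \ge\ -\operatorname{ld}(I+w_2\alpha_iw_2^*).$$
If $w_2\not\equiv0$, then $w_2\alpha_iw_2^*\neq0$, and the right side is positive as in (5). If $w_2\equiv0$, the two terms in the middle coincide. Finally, $w_2$ is a positive multiple of $(R_1^{-1}g_i)_j$. ∎

**Theorem 2.** Consider a fully observed network on any directed graph, satisfying Assumption 1. Then $j\to i$ is an edge if and only if $\delta_{ij}>0$.

**PROOF.** We have $R_1^{-1}=(I-H)^*(\mathsf E_1\Phi)^{-1}(I-H)$. Hence $g_i^*R_1^{-1}$ is row $i$ of $I-H$ divided by $\bar\Phi^i$, and Lemma 1 applies. ∎

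Identifiability in this setting is in line with source separation [7, 8, 9]. Theorem 2 adds that two scalar gains decide each edge.

### 3.2 Learning a tree from one record at a time

The tree reconstruction methods of [1, 3] use cross-spectra. With weak coupling, these can be dispensed with.

**Theorem 3.** Consider a fully observed bidirected tree satisfying Assumption 1, with $\sum_j|h_{vj}(\omega)|<1$ for all $v,\omega$. Then $\gamma_{\{v\}}(T_i)$ strictly decreases as $v$ moves away from $i$ along any path. These single-record gains determine the tree.

**PROOF.** Take an edge $u-v$ with $i$ on the side of $u$. Solving the equations on each side separately gives
$$x_u=z_u+fx_v,\qquad x_v=z_v+\tilde fx_u,$$
where $z_u,z_v$ depend only on the inputs of their own sides.

Let $\theta<1$ bound the absolute row sums of $H$. At a fixed frequency, the largest modulus $\mu$ of the responses on the side of $u$ to $x_v=1$ satisfies $\mu\le\theta\max(\mu,1)$. Hence $|f|<1$. Also, $f$ is $h_{uv}$ times a ratio of determinants of strictly diagonally dominant matrices, so $f\not\equiv0$. The same facts hold for $\tilde f$.

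Up to the invertible filter $1-f\tilde f$, the two records are $z_u+fz_v$ and $\tilde fz_u+z_v$. Let $\phi_u,\phi_v>0$ be the time-averaged spectra of $z_u,z_v$. Only $z_u$ contributes to the difference $\mathsf E_{T_i}-\mathsf E_1$ of either covariance. The operators in (5) for these two signals therefore satisfy $A_v=cA_uc^*$, where $c\not\equiv0$ is a filter with
$$|c|^2=\frac{|\tilde f|^2\phi_u+|f\tilde f|^2\phi_v}{|\tilde f|^2\phi_u+\phi_v}<1.$$
The function $\log(1+t)$ is operator concave and vanishes at zero. Jensen's operator inequality for contractions [16] thus gives $\log(I+cA_uc^*)\succeq c\log(I+A_u)c^*$. Since $\tau(|c|^2A_u)=0$,
$$\gamma_{\{v\}}(T_i)\le\tau\big(|c|^2(A_u-\log(I+A_u))\big)\le\max_\omega|c|^2\;\gamma_{\{u\}}(T_i).$$
Diagonal dominance makes $G_{ii}$ nowhere zero, so $A_i\ne0$. The relation $A_v=cA_uc^*$ propagates this along the path. All the gains are therefore positive, and the decrease is strict.

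Let $W$ be a subtree with at least two nodes, initially $\mathcal V$, and fix $i\in W$. A node $v\in W$ minimizing $\gamma_{\{v\}}(T_i)$ is a leaf of $W$. Its neighbor in $W$ is the node $u\in W\setminus v$ maximizing $\gamma_{\{u\}}(T_v)$. Record this edge, remove $v$, and repeat. ∎

The last step follows the leaf removal used for single-peaked preferences on trees [17]. Gains are unchanged by time shifts, so the records need not be simultaneous.

## 4 Gains of a network with Latent nodes

*Given the observed covariance of (4), with no knowledge of the graph, decide whether latent nodes are needed.*

Assumption 1 is not imposed in Sections 4.1–4.3.

### 4.1 The synergy inequality

Call $(a,b)$ *admissible* if, for every $k\in\mathcal V$, the number $T_k\wedge(a\vee b)$ divides $a$ or $b$. With $c=a\wedge b$, define
$$A=R_c^{-1/2}(R_a-R_c)R_c^{-1/2},\qquad B=R_c^{-1/2}(R_b-R_c)R_c^{-1/2}.$$
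Let $\kappa$ be the condition number of $R_c^{-1/2}R_{a\vee b}R_c^{-1/2}$.

**Theorem 4.** For any network (4), any observed set and any admissible pair $(a,b)$,
$$\tfrac12\,\kappa^{-6}\,\|AB\|_2^2\ \le\ \sigma(a,b)\ \le\ \tfrac32\,\kappa^{6}\,\|AB\|_2^2.\tag{6}$$
In particular, $\sigma(a,b)\ge0$, with equality if and only if $AB=0$. Equality holds whenever all nodes are observed.

**PROOF.** If $T_k\wedge(a\vee b)$ divides $a$, then it equals $T_k\wedge a$, and $T_k\wedge b=T_k\wedge c$. By (2),
$$\mathsf E_{a\vee b}\Phi^k=\mathsf E_a\Phi^k,\qquad \mathsf E_b\Phi^k=\mathsf E_c\Phi^k.$$
Otherwise the same holds with $a,b$ exchanged. Each input thus has zero synergy, which proves the last assertion. Summing over the inputs gives $R_{a\vee b}=R_a+R_b-R_c$.

Let $[\lambda,\Lambda]$ be the smallest interval containing the spectrum of $I+A+B$, so that $\kappa=\Lambda/\lambda$. By (2), $\mathsf E_bA=\mathsf E_aB=0$. The operators $I+A$, $I+B$ and $I$ are therefore the images of $I+A+B$ under $\mathsf E_a$, $\mathsf E_b$ and $\mathsf E_c$. Taking convex combinations,
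$$\lambda I\preceq M:=I+uA+vB\preceq\Lambda I\qquad(0\le u,v\le1).$$
In particular, $\lambda\le1\le\Lambda$.

Put $F(u,v)=-\operatorname{ld}M$. By (1),
$$\sigma(a,b)=F(1,1)-F(1,0)-F(0,1)+F(0,0).$$
Since $(I+vB)^{-1}$ is $b$-periodic,
$$F_u(0,v)=-\tau\big((I+vB)^{-1}\mathsf E_bA\big)=0.$$
Likewise $F_v(u,0)=0$. Taylor's formula in each variable now yields
$$\sigma(a,b)=\int_0^1\!\!\int_0^1(1-u)(1-v)\,F_{uuvv}\,du\,dv.\tag{7}$$

Let $X=M^{-1/2}AM^{-1/2}$ and $Y=M^{-1/2}BM^{-1/2}$. For small $s,t$,
$$F(u+s,v+t)=F(u,v)+\sum_{k\ge1}\frac{(-1)^k}{k}\,\tau\big((sX+tY)^k\big).$$
The coefficient of $s^2t^2$ gives
$$F_{uuvv}=4\tau(X^2Y^2)+2\tau(XYXY)=2\|XY\|_2^2+\|XY+YX\|_2^2.$$
This lies between $2\|XY\|_2^2$ and $6\|XY\|_2^2$.

It remains to compare $XY$ with $AB$. Put $N=I+uA=M-vB$. Then
$$NM^{-1}B=B-vBM^{-1}B=BM^{-1}N.$$
As $A$ commutes with $N$, it follows that
$$XY=M^{-1/2}N^{-1}(AB)\,M^{-1}NM^{-1/2}.$$
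The spectra of $M$ and $N$ lie in $[\lambda,\Lambda]$. Hence
$$\kappa^{-3}\|AB\|_2\le\lambda\Lambda^{-3}\|AB\|_2\le\|XY\|_2\le\Lambda\lambda^{-3}\|AB\|_2\le\kappa^3\|AB\|_2.$$
The weight in (7) has total mass $1/4$, which gives (6). ∎

Both constants are approached as $\kappa\to1$ (Section 5). For every pair that is not admissible, some network has negative synergy (Appendix B).

### 4.2 Characterizing additive gains

**Assumption 2.** There are pairwise coprime integers $p_1,\dots,p_r$, called *clocks*, such that each $T_k$ divides one of them.

Put $T=\prod_jp_j$, $A_j=R_1^{-1/2}(R_{p_j}-R_1)R_1^{-1/2}$ and $C_j=\mathsf E_1(A_j^2)$. Each $C_j$ is a positive semidefinite filter. By (2) and (3),
$$R_1^{-1/2}RR_1^{-1/2}=I+\sum_jA_j,\qquad \|A_iA_j\|_2^2=\tau(C_iC_j)\quad(i\ne j).\tag{8}$$

Ranges and ranks of filters are understood outside a finite set of frequencies. By Lemma 9 in Appendix A, such ranges have analytic projections and analytic orthonormal frames. Let $U_j$ be the range of $C_j$, with projection $P_j$. Since $\|A_jP_j^\perp\|_2^2=\tau(C_jP_j^\perp)=0$, we have $A_j=P_jA_jP_j$.

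**Theorem 5.** Under Assumption 2, $\gamma(T)\ge\sum_j\gamma(p_j)$. The following are equivalent.

1. $\gamma(T)=\sum_j\gamma(p_j)$.
2. $\sigma(p_i,p_j)=0$ for all $i\neq j$.
3. $R^{-1}=\sum_jR_{p_j}^{-1}-(r-1)R_1^{-1}$.
4. For some invertible filter $L$, the process $Ly$ consists of mutually uncorrelated, possibly empty, subvectors, of which the $j$th has a $p_j$-periodic covariance.

If at least $m$ clocks have positive gain, these hold if and only if $y$ is the output of a fully observed network with the same clocks.

**PROOF.** Any two products of distinct clocks form an admissible pair. Repeated use of Theorem 4 gives, for $i\ne j$,
$$\gamma(T)\ge\sigma(p_i,p_j)+\sum_k\gamma(p_k).$$
This proves the inequality and 1 ⇒ 2.

*2 ⇒ 4.* By (6) and (8), the spaces $U_j$ are mutually orthogonal. Assemble their frames, and a frame of their common orthogonal complement, into a unitary filter $Z$. For $L=Z^*R_1^{-1/2}$, the operator $LRL^*$ is block diagonal, and its $j$th block is $p_j$-periodic. The remaining block is an identity and may be joined to any other.

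*4 ⇒ 1 and 3.* Both identities are invariant under invertible filters, and both hold block by block.

*3 ⇒ 2.* Put $D_j=I-(I+A_j)^{-1}$, so that $A_j-D_j=A_jD_j$. Statement 3 reads $(I+\sum_iA_i)(I-\sum_jD_j)=I$, that is,
$$\sum_{i\ne j}A_iD_j=0.$$
Multiply on the left by $A_k$ and apply $\tau$. If $i\neq k$, then $A_i$ and $D_jA_k$ have coprime periods, so the term vanishes by (3). Therefore $\sum_{j\neq k}\tau(C_k\,\mathsf E_1D_j)=0$. But
$$-\mathsf E_1D_j=\mathsf E_1\big(A_j^2(I+A_j)^{-1}\big)\succeq C_j/\|I+A_j\|.$$
Thus $\tau(C_kC_j)=0$ for all $j\ne k$, and (6) gives statement 2.

Finally, suppose that statement 4 holds and $m$ clocks have positive gain. Then $m$ subvectors are nonempty, so each of them is scalar. Hence $y=(I-L)y+Ly$ is a network on $m$ nodes. Conversely, a fully observed network satisfies statement 4 with $L=I-H$. ∎

Statement 2 decides the question with lifts of length $p_ip_j$. When it holds, statement 3 assembles the inverse spectrum used in [1] from lifts of length $p_j$.

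### 4.3 Number and strength of the latent nodes

Let $r=2$. A *grouped network* is a system (4) whose inputs form two mutually uncorrelated vectors, with regular covariances $\succ0$ of periods $p_1$ and $p_2$. Inputs within a group may be correlated. Every network satisfying Assumption 2 is grouped, with stationary inputs placed in either group.

**Theorem 6.** Let Assumption 2 hold with $r=2$. Among grouped networks with observed covariance $R$, the least number of latent nodes is
$$\rho=\operatorname{rank}(C_1C_2).$$
In particular, the generating network has at least $\rho$ latent nodes.

**PROOF.** Take any grouped realization. Whiten the output and each input group with respect to their time-averaged covariances. Then
$$y=G_1\xi_1+G_2\xi_2,\qquad G_1G_1^*+G_2G_2^*=I.$$
Here $\xi_j$ has covariance $I+\beta_j$, with $\mathsf E_1\beta_j=0$ and $A_j=G_j\beta_jG_j^*$. In particular, $U_j\subset\operatorname{range}G_j$.

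With $G=[G_1\ G_2]$, the projection $I-G^*G$ has rank $n-m$ and has $-G_1^*G_2$ as a block. Therefore
$$\rho\le\operatorname{rank}(G_1^*G_2)\le n-m.$$

To attain this bound we use two moves, in the manner of the construction of minimal splitting subspaces [18]. Both preserve $y$ and the normalization.

*Compression.* Let $Z$ be an orthonormal frame of $\operatorname{range}G_j^*$. Replace $(G_j,\xi_j)$ by $(G_jZ,Z^*\xi_j)$. The new $G_j$ is an injective operator, and the group has $\operatorname{rank}G_j$ inputs.

*Transfer.* Suppose $G_j$ is injective, and let $V\supset U_j$ be an analytic family of subspaces with projection $P_V$. Let $\Pi$ project onto the range of $G_j^*P_V^\perp$. From $G_j\beta_jG_j^*P_V^\perp=0$ and injectivity, we get $\beta_j\Pi=0$. Thus $\Pi\xi_j$ is stationary and uncorrelated with $\Pi^\perp\xi_j$. Express both in orthonormal frames and move the former to the other group. The part that stays acts through $G_j\Pi^\perp$, whose range lies in $V$. The part that moves has output range $G_jG_j^*V^\perp$.

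First compress group 2 and transfer with $V=U_2$. Now $\operatorname{range}G_2\subset U_2$, so $G_1G_1^*=I-G_2G_2^*$ maps $U_2$ into itself.

Next compress group 1 and transfer with $V=U_1+U_2^\perp$. Since $V^\perp\subset U_2$, the range of group 2 remains within $U_2$. After compressing both groups, the number of inputs is at most
$$\dim(U_1+U_2^\perp)+\dim U_2=m+\dim(P_2U_1)=m+\rho.$$

Complete the orthonormal rows of $G$ to a unitary filter by Lemma 9, and multiply the first $m$ rows by $R_1^{1/2}$. The result is an invertible filter $K$. Then $H=I-K^{-1}$ defines the required network. ∎

The next result is a stable form of the equality case. Define
$$D=\inf_P\Big(\|A_1-PA_1P\|_2^2+\|A_2-P^\perp A_2P^\perp\|_2^2\Big),$$
where $P(\omega)$ ranges over measurable orthogonal projections. This is the least squared error incurred by splitting the whitened process into two uncorrelated parts, one for each clock.

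**Theorem 7.** Under Assumption 2 with $r=2$, we have $D\le2\kappa^3\sqrt{2m\,\sigma(p_1,p_2)}$.

**PROOF.** Let $P(\omega)$ project onto the positive spectral subspace of $C_1(\omega)-C_2(\omega)$. We have
$$\|A_1-PA_1P\|_2^2\le2\|A_1P^\perp\|_2^2=2\tau(C_1P^\perp),$$
and similarly for $A_2$. Thus
$$D\le2\tau(C_1P^\perp+C_2P)=\tau(C_1+C_2-|C_1-C_2|).$$
The Powers–Størmer inequality [19] states that $\operatorname{tr}(C_1^{1/2}-C_2^{1/2})^2\le\operatorname{tr}|C_1-C_2|$ for positive semidefinite matrices. Together with Cauchy–Schwarz and (8), it gives
$$D\le2\tau(C_1^{1/2}C_2^{1/2})\le2\sqrt m\,\|A_1A_2\|_2.$$
Now apply (6). ∎

### 4.4 Reconstructing the topology

Partition $H$ into observed ($o$) and latent ($h$) blocks, and suppose that $I-H_{hh}$ is invertible. Eliminating the latent nodes gives $Ly=e_o+Je_h$, where
$$J=H_{oh}(I-H_{hh})^{-1},\qquad L=I-H_{oo}-JH_{ho}.$$
The filter $L$ is invertible, being a Schur complement of $I-H$. Let $\Omega$ be the time-averaged spectrum of $e_o+Je_h$. The *synergy graph* on $\mathcal V_o$ joins $i$ and $j$ when $\sigma(T_i,T_j)>0$. Let $K(i)$ be its connected component containing $i$.

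**Assumption 3.** The graph is bidirected. Latent nodes have no self-loops, have at least two neighbors, and are at least three hops apart. No cycle of length at most six in the undirected topology contains a latent node.

**Theorem 8.** Let Assumption 1 hold, with $I-H_{hh}$ invertible.

(a) The components of the synergy graph form the finest partition for which $\Omega$ is block diagonal.

(b) Under Assumption 3, the components with more than one node are exactly the neighborhoods of the latent nodes. Observed nodes $i,j$ are adjacent if and only if $K(i)\ne K(j)$, $\delta_{ij}>0$ and $\delta_{ji}>0$.

**PROOF.** We have $R_1^{-1}=L^*\Omega^{-1}L$, and $g_i$ is column $i$ of $L^{-1}$ for $i\in\mathcal V_o$. Hence
$$f:=g_i^*R_1^{-1}g_j=(\Omega^{-1})_{ij},\qquad (g_i^*R_1^{-1})_j=(\Omega^{-1}L)_{ij}.$$
The pair $(T_i,T_j)$ is admissible, and $g_i,g_j$ are nowhere zero. By Theorem 4, the synergy vanishes exactly when $\alpha_if\alpha_j=0$. By (3),
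$$\|\alpha_if\alpha_j\|_2^2=\frac1{2\pi}\int_0^{2\pi}\mathsf E_1(\alpha_i^2)\,|f|^2\,\mathsf E_1(\alpha_j^2)\,d\omega.$$
The outer factors are nonnegative, analytic and not identically zero. So the synergy graph is the off-diagonal support of $\Omega^{-1}$. A matrix and its inverse have the same block-diagonal partitions, which proves (a).

Under Assumption 3, $H_{hh}=0$ and the latent neighborhoods are disjoint. Hence $\Omega$ is block diagonal with these neighborhoods and singletons as blocks. On the neighborhood of a latent node $l$, it is positive diagonal plus rank one. By the Sherman–Morrison formula, each off-diagonal entry of the inverse block is a negative multiple of $h_{il}h_{jl}^*\not\equiv0$. This identifies the components.

For $j\notin K(i)$,
$$(\Omega^{-1}L)_{ij}=-\sum_{k\in K(i)}(\Omega^{-1})_{ik}h_{kj}.$$
At most one term is nonzero, since two would give a 4-cycle through a latent node. By Lemma 1, $\delta_{ij}>0$ exactly when $j$ has a neighbor in $K(i)$.

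Adjacent observed nodes lie in different components, because no triangle contains a latent node. They therefore pass the test. Conversely, suppose nonadjacent nodes $i,j$ pass it. Then $j$ has a neighbor $k\in K(i)\setminus i$, and $i$ has a neighbor $k'\in K(j)\setminus j$. If $l,l'$ are the latent nodes of these components, then $l,i,k',l',j,k$ is a 6-cycle, a contradiction. ∎

The reconstruction in [1] requires a tree, with latent nodes at least four hops apart and at least three hops from the leaves. Assumption 3 allows loops, spacing three, and latent nodes adjacent to leaves. The procedure is listed in Appendix C.

## 5 Results

The following examples are computed from exact covariances.

*A latent common parent.* Let node 3 be latent, with $h_{13}=h_{23}=1$ and $h_{33}=0$. The other links are arbitrary. The inputs are white, with variances cycling through $(1,3)$ for $e_1$ and $(1,1,4)$ for $e_2$, and equal to $1$ for $e_3$. Up to an invertible filter, $y=(e_1+e_3,\ e_2+e_3)$. Consequently,
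$$\gamma(2)=\log\frac8{55^{1/2}},\qquad\gamma(3)=\log\frac8{350^{1/3}},\qquad\gamma(6)=\log\frac8{75411^{1/6}}.$$
These are approximately $0.0758$, $0.1268$ and $0.2077$. The excess $0.0051$ reveals the latent node, whatever the other links are.

*Sharpness of the upper bound and of stability.* Let $y$ be the sum of two white inputs with variances $\frac12+\epsilon f_j(t)$, $j=1,2$. Here $f_j$ is $p_j$-periodic, with mean zero and mean square one. By (7), $\sigma\sim\frac32\epsilon^4$ as $\epsilon\to0$, while $\|AB\|_2^2=\epsilon^4$. Thus the constant $3/2$ is sharp.

For $m$ uncorrelated copies, $C_1=C_2=\epsilon^2I$. Hence $D\ge\inf_P\tau(C_1P^\perp+C_2P)=m\epsilon^2$, while $\sigma\sim\frac32m\epsilon^4$. So the order $\sqrt{m\sigma}$ in Theorem 7 is optimal.

*Sharpness of the lower bound.* Let $\zeta=e^{2\pi\iota/3}$ and $0<\epsilon<\frac12$. In $\mathbb C^2$, place white inputs of variances $\frac12\pm\epsilon(-1)^t$ along the two axes. Place three more along $(1,\zeta^j)$, $j=0,1,2$, with variances $\frac16+\frac{2\epsilon}3\cos\frac{2\pi(t-j)}3$. The observed covariance at time $t$ is $I+\epsilon S(t)$, where
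$$S(t)=\begin{bmatrix}(-1)^t&\zeta^{-t}\\ \zeta^t&-(-1)^t\end{bmatrix},\qquad S(t)^2=2I.$$
Then
$$\sigma(2,3)=\log\frac{(1-\epsilon^2)^2}{1-2\epsilon^2}\sim\epsilon^4=\tfrac12\|AB\|_2^2.$$
The inverse covariance $(I-\epsilon S(t))/(1-2\epsilon^2)$ has no harmonic of order six, just as for a fully observed network with clocks 2 and 3. The synergy therefore detects latent nodes that the cycle frequencies of the inverse spectrum miss.

## 6 Conclusions

For a time-invariant network with coprime clocks, the gain of the full lift is at least the sum of the gains of the short lifts. The excess is positive exactly when no invertible filter separates the clocks, and this requires latent nodes. The test needs at least two periods, neither of which divides the other. The guarantees concern exact second-order statistics. The synergy is of fourth order in weak modulations, and its estimation from finite records is not treated here.

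## Appendix A: Analytic ranges

**Lemma 9.** For any filter $C$, there is an analytic orthogonal projection $P(\omega)$ whose range is that of $C(\omega)$ outside a finite set. Its range has an analytic orthonormal frame on the whole circle.

**PROOF.** Let $K=CC^*$ have size $s$ and maximal rank $k$. Its characteristic polynomial is $t^{s-k}q_\omega(t)$, where $q_\omega(0)$ has finitely many zeros. Away from them, the projection is $I-q_\omega(K)/q_\omega(0)$. This function is meromorphic and bounded for real $\omega$, so its singularities on the circle are removable.

If $k>0$, the union of the spaces $\ker P(\omega)$ is a smooth image of a manifold of real dimension at most $2s-1$. Some constant $w\in\mathbb C^s$ therefore satisfies $P(\omega)w\ne0$ for all $\omega$. Put $z=Pw/|Pw|$, and repeat with $P-zz^*$. ∎

## Appendix B: Pairs that are not admissible

Suppose $T_k\wedge(a\vee b)$ divides neither $a$ nor $b$. Put $d=T_k\wedge a\wedge b$. Then $p=(T_k\wedge a)/d$ and $q=(T_k\wedge b)/d$ are coprime and at least two. Choose positive nonconstant functions $f_1$ on $\mathbb Z_p$ and $f_2$ on $\mathbb Z_q$, both of mean one. The function
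$$f=f_1f_2+\epsilon(f_1-1)(f_2-1)$$
has partial averages $f_1$ and $f_2$.

Take $H=0$, observe node $k$, and let the other inputs be stationary. Let $e_k$ be white, with variance $f(j\bmod p,\ j\bmod q)$ at time $dj$ and variance one at all other times. Writing $\langle\cdot\rangle$ for the mean,
$$\sigma(a,b)=-\frac1d\Big\langle\log\frac f{f_1f_2}\Big\rangle=-\frac\epsilon d\big(\langle f_1^{-1}\rangle-1\big)\big(\langle f_2^{-1}\rangle-1\big)+O(\epsilon^2).$$
By Jensen's inequality, this is negative for small $\epsilon>0$.

## Appendix C: Algorithm

**Input:** The observed covariance and periods of a network satisfying Assumptions 1 and 3.
**Output:** Its topology, including the latent nodes.

1. Compute $\gamma(T_i)$, $\gamma(T_iT_j)$ and $\gamma_{\mathcal V_o\setminus j}(T_i)$ for all distinct observed $i,j$.
2. Form the synergy graph by joining $i,j$ when $\gamma(T_iT_j)>\gamma(T_i)+\gamma(T_j)$.
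3. Start from the empty graph on $\mathcal V_o$. For each component of the synergy graph with more than one node, add a latent node adjacent to all its members.
4. Add the edge $i-j$ when $K(i)\neq K(j)$, $\delta_{ij}>0$ and $\delta_{ji}>0$.
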